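# Clustering with the L₁-norm Is Unique-Games-Hard to Approximate within 1.416

Claude

*Autonomous unpublished manuscript*

*The clustering problem with the $L_1$-norm and freely placed centers is shown to be Unique-Games-hard to approximate within the factor 1.416. The reduction is randomized, the number of clusters is part of the input, and the data are $m$ binary points in dimension $O(\log m)$. By the proof of the Unique Games Conjecture announced in 2026, no polynomial time algorithm attains this factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The previous Unique-Games bound was 1.07, and the bound derived from the Johnson Coverage Hypothesis is $1+1/e<1.368$. The proof places a covering problem inside a random quadratic code, in which a freely placed center has essentially no more power than in a tree.*

**Keywords:** Cluster analysis, $L_1$-norm, Global optimization, Hardness of approximation, Unique games.

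## 1. Introduction

Partitional clustering represents a data set by $k$ centers so that the total distance from the points to their nearest centers is small. When distances are measured in the $L_1$-norm and the centers may lie anywhere, this is the *minimum sum-of-absolutes clustering* (MSAC) problem, also called continuous $k$-median in $\ell_1$.

Algorithms for it include the method of Späth [18], the smoothing method of Bagirov and Mohebi [3], and the incremental difference of convex (DC) method of Bagirov and Taheri [4]. The last one aims at global or near global solutions, but its authors note that it has no guarantee of global optimality. We ask how near to the global minimum any efficient method can be guaranteed to come.

For general metrics with a given list of candidate centers, the answer is $1+2/e$. The lower bound goes back to Guha and Khuller [11], and a matching algorithm was recently announced in [16]. Much less is known for MSAC. Cohen-Addad and Karthik [7] proved hardness 1.07 under the Unique Games Conjecture of Khot [13]. Cohen-Addad, Karthik and Lee [9] proved NP-hardness 1.06 under randomized reductions. They also obtained $1+1/e$ from a dense form of their Johnson Coverage Hypothesis.

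The number $1+1/e$ is a natural barrier for reductions from covering problems. Covered points cost 1, and a fraction $1/e$ of the points stays uncovered. These should cost 3, but a few freely placed centers may serve nearly all of them at cost 2. Anand and Lee [1] passed this barrier for $k$-median in *arbitrary finite metrics* in which every point may be a center. They obtained 1.416 under the Unique Games Conjecture. Their metric is the shortest path metric of a graph, and their reduction gives no embedding into $L_1$.

Here we reach the same constant in the $L_1$-norm, against all centers in $\mathbb R^n$. Our contributions are: (i) a code of polynomial size with many lines through every point and no overly dense small configuration; (ii) a bound on what one arbitrary center can gain on this code; and (iii) a reduction that places a hard covering problem on its lines.

The constant, the test in Section 2.2 and the final two-level calculation follow [1]. The sampling statement in Section 3 belongs to the family of transference and container results [5, 10, 17], and its fixed point step resembles the mean field argument of [6]. Covering problems on set systems of large girth were used for clustering in other metrics in [8].

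Section 2 states the result. Section 3 studies sampling of hypergraphs, and Section 4 constructs the code. The reduction is given in Section 5 and the bound is evaluated in Section 6. Section 7 concludes.

We write $[r]=\{1,\dots,r\}$, $t_+=\max\{t,0\}$ and $d(x,y)=\sum_i|x_i-y_i|$. The indicator of a set $Y$ is $1_Y$.

## 2. The Clustering Problem and Unique Games

### 2.1. The Main Result

For a set $A\subset\mathbb R^n$ of $m$ points, the optimal value of the MSAC problem is

$$f_k^*=\min_{y^1,\dots,y^k\in\mathbb R^n}\ \frac1m\sum_{a\in A}\min_{j\in[k]}d(y^j,a).$$

A *unique game* is a bipartite multigraph with sides $U,V$ and no isolated vertices, in which each edge $(u,v)$ carries a permutation $\varpi$ of an alphabet $[\Lambda]$. A labeling of the vertices satisfies the edge if $\varpi$ maps the label of $v$ to that of $u$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

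The Unique Games Conjecture says that for every $\xi>0$ there is an alphabet for which it is NP-hard to distinguish value at least $1-\xi$ from value at most $\xi$. A proof is given in the preprint [15]. Theorem 1 does not depend on it.

For an integer $q\ge3$ and $1\le\beta\le q-1$, put

$$\alpha_q(\beta)=1+\frac{q^q\,\bigl(1-\frac{\beta}{q-1}\bigr)^q}{\bigl(1+(q-1)^{q/(q-1)}\bigr)^{q-1}}.\tag{1}$$

**Theorem 1.** Fix $q,\beta$ as above and $\gamma>0$. There is $\xi>0$ such that, for every fixed alphabet, a randomized polynomial time algorithm converts a unique game into positive integers $k,s$ and a set $A\subset\{0,1\}^n$ of $m$ distinct points, with $n=O(\log m)$. With probability at least $0.9$:

(a) if the game has value at least $1-\xi$, then $f_k^*\le(1+\gamma)s$;

(b) if the game has value at most $\xi$, then $f^*_{\lfloor\beta k\rfloor}\ge(\alpha_q(\beta)-\gamma)s$.

Section 6 shows that $\alpha_{11}(1)>1.416$. From now on $q$ is fixed.

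### 2.2. A Covering Test

Put $p=1/(q-1)$ and give $\{0,1\}^\Lambda$ the $p$-biased product measure. For a function $G$ on this space with values in $[0,1]$, let $\mathrm{Inf}^{\le r}_j(G)$ be the sum of its squared Fourier coefficients over the sets of size at most $r$ that contain $j$. This quantity is convex in $G$ and at most 1. Its sum over $j$ is at most $r$.

We use the following case of Mossel's invariance theorem [14], in the form used in [2].

*Let a distribution on $\{0,1\}^q$ have full support and pairwise independent coordinates of mean $p$. For every $\varepsilon>0$ there are $\tau>0$ and $r$, independent of $\Lambda$, with the following property. Draw the tuples $(z^1_j,\dots,z^q_j)$, $j\in[\Lambda]$, independently from this distribution. If $G_1,\dots,G_q$ take values in $[0,1]$ and all $\mathrm{Inf}_j^{\le r}(G_i)<\tau$, then $|\mathbb E\prod_iG_i(z^i)-\prod_i\mathbb EG_i|\le\varepsilon/2$.*

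**Proposition 1.** For $\varepsilon,\zeta\in(0,1)$ there is $\xi>0$ with the following property. From a unique game over a fixed alphabet one can compute in polynomial time a set $B$ and the distribution of a tuple $(u,b_1,\dots,b_q)\in U\times B^q$. Given $u$, all $b_i$ have the same distribution. Their common unconditional distribution $\sigma$ is bounded below by an inverse polynomial. Moreover:

(a) if the value is at least $1-\xi$, then some $B_0\subset B$ has $\sigma(B_0)=p$ and $\Pr(b_1,\dots,b_q\notin B_0)\le\zeta$;

(b) if the value is at most $\xi$, then all $g_1,\dots,g_q:B\to[0,1]$ satisfy

$$\mathbb E\prod_ig_i(b_i)\ge\mathbb E_u\prod_i\mathbb E[g_i(b_1)\mid u]-\varepsilon .$$

**Proof.** We may assume that $\zeta$ is rational. Take the all-ones vector of $\{0,1\}^q$ with probability $p^2$, and otherwise a uniformly random unit vector. Each coordinate has mean $p^2+(1-p^2)/q=p$, and the coordinates are pairwise independent. With probability $\zeta/2$, replace the outcome by $q$ independent $p$-biased bits. This preserves both properties and gives full support. Draw $z^1,\dots,z^q$ from this distribution as above.

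Choose $u$ with probability proportional to its degree, and then $q$ independent edges $(u,v_i)$ at $u$, with permutations $\varpi_i$. Put $B=V\times\{0,1\}^\Lambda$ and $b_i=(v_i,z^i\circ\varpi_i)$.

For (a), fix a best labeling and let $B_0$ consist of the pairs $(v,z)$ in which $z$ equals 1 at the label of $v$. If all $q$ edges are satisfied and no replacement occurs at the label of $u$, then some $b_i$ lies in $B_0$. So $\xi\le\zeta/(2q)$ suffices.

For (b), let $G_{i,u}(z)$ be the mean of $g_i(v,z\circ\varpi)$ over the edges at $u$. Then $\mathbb E\prod_i g_i(b_i)=\mathbb E_u\mathbb E\prod_iG_{i,u}(z^i)$. If (b) fails, the invariance theorem gives an $i$ such that, with probability at least $\varepsilon/(2q)$ over $u$, some $j$ has $\mathrm{Inf}^{\le r}_j(G_{i,u})\ge\tau$. Label such a $u$ by $j$.

By convexity, a fraction at least $\tau/2$ of the edges at this $u$ have $\mathrm{Inf}^{\le r}_{\varpi^{-1}(j)}(g_i(v,\cdot))\ge\tau/2$. Each $v$ has at most $2r/\tau$ coordinates with influence this large. Label $v$ by a random one, if there is any. The expected fraction of satisfied edges is at least $\varepsilon\tau^2/(8qr)$, which is a contradiction for small $\xi$. ■

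## 3. Random Sampling of Hypergraphs

A *$q$-graph* $(X,\mu)$ is a probability distribution $\mu$ on the $q$-element subsets of a finite set $X$. Sets of positive probability are called edges. Its *marginal* is $\pi(x)=\mu\{e:x\in e\}/q$. Write

$$\pi(\varphi)=\sum_x\pi(x)\varphi(x),\qquad \mu[\varphi]=\sum_e\mu(e)\prod_{x\in e}\varphi(x).$$

The $q$-graph is *$\varepsilon$-dense* if $\mu[\varphi]\ge\pi(\varphi)^q-\varepsilon$ for all $\varphi:X\to[0,1]$.

### 3.1. Sampling Preserves Density

Let $\theta\ge N$ be numbers, and put $p_x=\theta\pi(x)$ and $\nu(e)=\mu(e)/\prod_{x\in e}p_x$. Assume:

**(S1)** $N^{-4}\le p_x\le1$ for all $x\in X$.

**(S2)** The edges through each $x$ can be split into groups, each of total $\nu$-weight at most $1/(\theta N)$, so that edges from different groups share only $x$.

Form $R\subset X$ by including each $x$ independently with probability $p_x$. Put

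$$\nu_R[\varphi]=\sum_{e\subset R}\nu(e)\prod_{x\in e}\varphi(x),\qquad\bar\varphi=\frac1\theta\sum_{x\in R}\varphi(x),\qquad\Gamma_x(S)=\theta\sum_{e\ni x,\ e\setminus\{x\}\subset S}\nu(e).$$

**Proposition 2.** Assume (S1) and (S2), and fix $Y\subset X$. As $N\to\infty$, the following hold with probability $1-o(1)$, uniformly in the other data.

(a) $|R|=(1+o(1))\theta$ and $\sum_{x\in R}|\Gamma_x(R)-q|=o(\theta)$. Hence $\nu_R[1]=1+o(1)$, and deleting any $o(\theta)$ vertices from $R$ destroys edges of total weight $o(1)$.

(b) $|R\cap Y|=(\pi(1_Y)+o(1))\theta$ and $\nu_R[1_Y]=\mu[1_Y]+o(1)$.

(c) If $(X,\mu)$ is $\varepsilon$-dense, then $\nu_R[\varphi]\ge\bar\varphi^{\,q}-\varepsilon-o(1)$ for all $\varphi:R\to[0,1]$.

**Proof.** If the elements of $S$ are chosen independently, then by (S2) $\Gamma_x(S)$ is a sum of independent terms in $[0,1/N]$. Hence

$$\operatorname{Var}\Gamma_x(S)\le\mathbb E\Gamma_x(S)/N.\tag{2}$$

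The variable $\Gamma_x(R)$ has mean $q$ and is independent of the event $x\in R$. Thus the sum in (a) has mean at most $\theta\sqrt{q/N}$. The inequalities of Markov and Chebyshev give (a).

Fix $\varphi:X\to[0,1]$ and let $Z=\nu_R[\varphi]$, so that $\mathbb EZ=\mu[\varphi]$. We have

$$\sum_{e\cap e'\ne\emptyset}\nu(e)\nu(e')\Pr(e\cup e'\subset R)\le\frac1{\theta^2}\sum_xp_x\,\mathbb E\Gamma_x(R)^2\le\Theta:=\frac{2q^2}{\theta}.$$

Therefore $\operatorname{Var}Z\le\Theta$, and Chebyshev's inequality gives (b).

For the lower tail we repeat Janson's argument [12]. Let $Z_e$ be the part of $Z$ coming from edges that meet $e$. The rest of $Z$ is independent of the event $e\subset R$. So for $t\ge0$ the Harris inequality gives

$$\mathbb E[\exp(-tZ)\mid e\subset R]\ge\bigl(1-t\,\mathbb E[Z_e\mid e\subset R]\bigr)\,\mathbb E\exp(-tZ).$$

Multiplying by $\mu(e)\prod_{x\in e}\varphi(x)$ and summing gives $-\frac{\partial}{\partial t}\log\mathbb E\exp(-tZ)\ge\mathbb EZ-t\Theta$. Fix $\tau\in(0,1)$ and integrate up to $t=\tau/\Theta$. Markov's inequality yields the first bound below, and the second is Bernstein's inequality:

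$$\Pr(\nu_R[\varphi]\le\mu[\varphi]-\tau)\le\exp\Bigl(-\frac{\tau^2\theta}{4q^2}\Bigr),\qquad\Pr(\bar\varphi\ge\pi(\varphi)+\tau)\le\exp\Bigl(-\frac{\tau^2\theta}3\Bigr).\tag{3}$$

To prove (c), fix $a\in[0,1]$ and put $\lambda=qa^{q-1}$ and $\rho=N^{-1/q}$. Let $\operatorname{cl}$ be the projection of $\mathbb R$ onto $[0,1]$. For $S\subset X$ define

$$\varphi_S(x)=\operatorname{cl}\bigl((\lambda-\rho^{1-q}\Gamma_x(S))/\tau\bigr).$$

These functions do not depend on $R$. Since $|X|\le\theta N^4$, the number of sets with $|S|\le4\rho\theta$ is $\exp(O(\rho\theta\log N))=\exp(o(\theta))$. So with probability $1-o(1)$ neither event in (3) occurs for any of the corresponding functions. Density and the inequality $t^q-\lambda t\ge a^q-\lambda a$ for $t\ge 0$ then give

$$\nu_R[\varphi_S]-\lambda\bar\varphi_S\ge a^q-\lambda a-\varepsilon-(q+1)\tau\qquad(|S|\le4\rho\theta).\tag{4}$$

Fix $R$ satisfying (a) and (4). Let $\varphi^*$ minimize

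$$\nu_R[\varphi]-\lambda\bar\varphi+\frac{\tau}{2\theta}\sum_{x\in R}\varphi(x)^2$$

over $[0,1]^R$. Optimality in the coordinate $x$ says that

$$\varphi^*(x)=\operatorname{cl}((\lambda-G_x)/\tau),\qquad G_x=\theta\sum_{x\in e\subset R}\nu(e)\prod_{x'\in e\setminus\{x\}}\varphi^*(x').$$

Form $S\subset R$ by including each $x$ independently with probability $\rho\varphi^*(x)$. Then $\rho^{1-q}\Gamma_x(S)$ has mean $G_x$. By (2), its variance is at most $\rho G_x\le\rho\Gamma_x(R)$. By (a) and Markov's inequality, some $S$ therefore satisfies both $|S|\le4\rho\theta$ and $\sum_{x\in R}|\varphi_S(x)-\varphi^*(x)|=o(\theta)$. Using (a) again,

$$|\nu_R[\varphi_S]-\nu_R[\varphi^*]|\le\frac1\theta\sum_{x\in R}\Gamma_x(R)\,|\varphi_S(x)-\varphi^*(x)|=o(1).$$

Thus (4) holds for $\varphi^*$ up to $o(1)$. The quadratic term lies in $[0,\tau]$, so every $\varphi\in[0,1]^R$ satisfies

$$\nu_R[\varphi]\ge a^q+\lambda(\bar\varphi-a)-\varepsilon-(q+2)\tau-o(1).$$

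Apply this to all $a$ in a grid of step $\tau$, and use the one nearest to $\bar\varphi$. We get $\nu_R[\varphi]\ge\bar\varphi^{\,q}-\varepsilon-O(\tau)-o(1)$. Since $\tau$ is arbitrary, (c) follows. ■

### 3.2. A Gadget of Constant Size

An *axis line* of $[Q]^D$ is a set of $Q$ points that differ in one coordinate only.

**Corollary 1.** For every $\varepsilon\in(0,1)$ there are integers $Q,D$ and an $\varepsilon$-dense $q$-graph $(W,\omega)$ with $W\subset[Q]^D$, rational weights and positive marginal $\pi_W$. Every edge lies on an axis line, and every axis line contains at most $q$ points of $W$.

**Proof.** Fix $Q>2q^2/\varepsilon$. On $X=[Q]^D$, choose a uniform axis line and then a uniform $q$-subset of it. Since $q$ independent points of a line are distinct with probability at least $1-q^2/Q$, Jensen's inequality shows that this $q$-graph is $\varepsilon/2$-dense.

Sample the vertices at the rate $p_0=D^{-1/(q-1/2)}$, so that $\theta=p_0Q^D$. Group the edges through a vertex by lines. Each group has weight $qp_0^{1-q}/(D\theta)=q\sqrt{p_0}/\theta$. Hence Proposition 2 applies as $D\to\infty$, with $N=1/(q\sqrt{p_0})$.

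The expected number of sampled points lying on a line with more than $q$ sampled points is at most $\theta DQ^qp_0^q=o(\theta)$. Delete these points, and then all points that lie in no remaining edge. Normalize the remaining weights, which are all equal.

By Proposition 2(a), with probability $1-o(1)$ only weight $o(1)$ is lost, and $\sum_{x\in R}|\pi_W(x)-1/\theta|=o(1)$, where $\pi_W=0$ outside $W$. Proposition 2(c), applied to functions that vanish outside $W$, gives density $\varepsilon/2+o(1)$. ■

Let $\Omega=([Q]\cup\{*\})^D$. Represent a letter of $[Q]$ by the corresponding unit vector of $\mathbb R^Q$, and $*$ by the zero vector. Two different letters are then at distance 1 if one of them is $*$, and at distance 2 otherwise.

For an edge $g$ of $W$, let $a_g\in\Omega$ be obtained from its points by replacing the varying letter by $*$. The following facts are immediate.

**(W1)** Distinct points of $W$ are at distance at least 2.

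**(W2)** $d(a_g,w)=1$ for $w\in g$, and $d(a_g,w)\ge3$ for $w\in W\setminus g$.

**(W3)** If $z\in\Omega\setminus W$, then $d(z,w)\ge1$ for all $w\in W$, and $d(z,w)\ge2$ for all but at most $q$ of them.

## 4. A Quadratic Code and the Effect of One Center

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer, and take $W$ from Corollary 1. Put

$$h=|W|,\qquad T=\frac{42q}{\varepsilon},\qquad\delta=\frac{\varepsilon}{(q+2)T}.$$

### 4.1. Construction of the Code

We consider arrays with $s$ rows and $J$ columns, with entries $x_i\in\Omega$ indexed by *positions* $i\in[s]\times[J]$. They are binary vectors of dimension $n=QDJs$, and $d(x,y)=\sum_id(x_i,y_i)$.

A *block* $\ell$ is specified by a set $I_\ell$ containing one position in each row, together with entries from $W$ at all other positions. For $z\in\Omega$, the array $\ell(z)$ is obtained by writing $z$ at every position of $I_\ell$. The points of the block are the arrays $\ell(w)$, $w\in W$. Two distinct points lie in at most one common block.

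Identify $W$ with a subset of a fixed prime field $\mathbb F$. This identification plays no role in distances. For $x\in W^{s\times J}$, let $\Phi(x)$ be the vector over $\mathbb F$ that lists all entries $x_i$, and all products $x_ix_{i'}$ for distinct positions $i,i'$ in the same row.

For a set $L$ of such arrays, let $\dim L$ be the affine dimension of $\Phi(L)$. Let $\operatorname{supp}L$ be the set of positions at which the members of $L$ do not all agree. Inequality (5) below is a nonlinear analogue of a bound on generalized Hamming weights [19].

**Proposition 3.** For every constant $M\ge2$ there is $J$ with the following property. As $s\to\infty$, a randomized algorithm running in time $2^{O(s)}$ finds, with probability $1-o(1)$, a nonempty set $P\subset W^{s\times J}$, a family $\mathcal B$ of blocks with all their points in $P$, and a number $\Delta\ge M^s$. Every point of $P$ lies in at least $\Delta_0=\Delta h^{-s}/2$ and at most $2\Delta$ blocks of $\mathcal B$, and

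$$|\operatorname{supp}L|\ge(1-\delta)\,s\dim L\qquad\text{for all }L\subset P,\ 1\le|L|\le T.\tag{5}$$

**Proof.** Take $J\ge T$ so large that $J^{\delta/8}\ge\max\{3h^T,M\}$. Let $r$ be the least integer with $|\mathbb F|^r\ge J^{(1-\delta/2)s}$, and put $\Delta=J^s|\mathbb F|^{-r}$. For large $s$ we have $\Delta\ge J^{\delta s/4}\ge M^s$. Let $H$ be a uniformly random linear map from the space containing the vectors $\Phi(x)$ to $\mathbb F^r$.

Call $x$ *bad* if it belongs to a set $L$ of at most $T$ points on which $H\Phi$ is constant and the inequality in (5) fails. A set of dimension $t$ has constant $H\Phi$ with probability $|\mathbb F|^{-rt}$.

If such a set violates the inequality, its support lies in a set of $a=\lfloor(1-\delta)st\rfloor$ positions. There are $\binom{Js}{a}\le J^a(1+1/J)^{Js}\le J^a3^s$ choices of these positions. Given them and $x$, there are at most $h^{stT}$ choices of $L$. Hence

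$$\Pr(x\text{ is bad})\le\sum_{t\ge1}\bigl(3h^TJ^{-\delta/2}\bigr)^{st}\le2J^{-\delta s/4}.$$

No product in $\Phi$ involves two positions of $I_\ell$. Therefore $\Phi(\ell(w))=\Phi_0+w\Phi_1$, where $\Phi_0,\Phi_1$ depend on $\ell$. Call $\ell$ *admissible* if $H\Phi_1=0$, so that $H\Phi$ is constant on it.

The part of $\Phi_1$ corresponding to the entries is the indicator of $I_\ell$. Thus a block is admissible with probability $|\mathbb F|^{-r}$, and these events are independent for any two blocks with different sets $I_\ell$. The number of admissible blocks has mean $\Delta h^{Js-s}$ and variance at most $\Delta h^{2(Js-s)}$. It is therefore $(1+o(1))\Delta h^{Js-s}$ with probability $1-o(1)$.

The number $\deg x$ of admissible blocks through $x$ has mean and variance at most $\Delta$. Discard $x$ if it is bad or if $\deg x>2\Delta$. This happens with probability at most $3J^{-\delta s/4}$. By the Cauchy–Schwarz inequality, the expected number of admissible blocks containing a discarded point is at most

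$$h^{Js}\bigl(2\Delta^2\cdot3J^{-\delta s/4}\bigr)^{1/2}=o(\Delta h^{Js-s}).$$

So with probability $1-o(1)$ at least $\Delta_0h^{Js}$ admissible blocks contain no discarded point.

Starting with these blocks, repeatedly delete a point that lies in fewer than $\Delta_0$ remaining blocks, together with those blocks. Fewer than $\Delta_0h^{Js}$ blocks are deleted, so some remain. Keep the remaining points and blocks with one attained value of $H\Phi$. They satisfy the degree bounds. They also satisfy (5), because no kept point is bad. All steps can be done by enumeration in time $2^{O(s)}$. ■

An *edge of the code* is a set $e=\{\ell(w):w\in g\}$, where $\ell\in\mathcal B$ and $g$ is an edge of $W$. Its *data point* is $a_e=\ell(a_g)$, which is at distance $s$ from each point of $e$. An edge is determined by any two of its points, and also by $a_e$.

### 4.2. The Effect of One Center

Incremental methods measure the gain from one additional center through an auxiliary clustering problem [4]. We need upper bounds on gains of this kind that hold for every center. The first bound concerns the points of $P$. Put

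$$\psi(t)=2-t+(q-2)(1-t)_+,\qquad0\le t\le2.$$

**Proposition 4.** Let $y\in\Omega^{s\times J}$ and $t_x=d(y,x)/s$. Then

$$\sum_{x\in P,\ t_x\le2-\varepsilon}\psi(t_x)\le q+\varepsilon.$$

**Proof.** Every term is at least $\varepsilon$, and $T\varepsilon>q+\varepsilon$. So it suffices to prove the bound for each set $L$ of at most $T$ of these points. Since $\psi\le q$, we may assume $|L|\ge2$.

Put $K=\{i:y_i\notin W\}$, $\kappa=|K|/s$ and $E_x=\{i\notin K:x_i\ne y_i\}$. By (W1) and (W3),

$$\kappa+2|E_x|/s\le t_x\le2-\varepsilon.\tag{6}$$

Affine notions below refer to images under the injective map $\Phi$.

*Step 1: restrictions on dependent sets.* Suppose that $L'\subset L$ has $j\ge4$ points, each in the affine hull of the others. We claim that $\dim L'<j/2$.

A position $i\notin K$ cannot lie in exactly one of the sets $E_x$, $x\in L'$. Indeed, if all other points have the entry $y_i$ there, then so does $x$. Hence (6) gives

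$$\frac{|\operatorname{supp}L'|}{s}\le\kappa+\frac1{2s}\sum_{x\in L'}|E_x|\le\kappa+\frac j4(2-\varepsilon-\kappa)\le\frac j2-\varepsilon.$$

The claim follows from (5) and $\delta T<\varepsilon$.

*Step 2: the structure of $L$.* We show that some collinear set $C\subset L$ has $|C|\ge2$ and $\dim L=1+|L\setminus C|$. If $L$ is affinely independent, any two points will do.

Otherwise, note that a minimal dependent set of $j$ points has dimension $j-2$. By Step 1, every such set is a collinear triple. Take one, and let $C$ be the set of all points of $L$ on its line.

If two points of $C$ together with $L\setminus C$ were dependent, there would be a collinear triple on a second line. If the two lines are coplanar, take two points of $L$ from each, avoiding their intersection. These form a minimal dependent set of size four, which is impossible. If the lines are not coplanar, the two triples form a set of six points of dimension three, contrary to Step 1. Thus $C$ has the required property.

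*Step 3: summing the gains.* Put $S=K\cup\bigcup_{x\in C}E_x$. The support of $L$ lies in $S\cup\bigcup_{x\in L\setminus C}E_x$. So (5) gives

$$\frac{|S|}s+\sum_{x\in L\setminus C}\frac{|E_x|}s\ge1+|L\setminus C|-\delta T.$$

Together with (6), this yields

$$\sum_{x\in L\setminus C}(2-t_x)\le2|S|/s-2+2\delta T.\tag{7}$$

Let $c=|C|$. By collinearity, the entries of the points of $C$ are pairwise distinct at each position of $\operatorname{supp}C$. By (5), we can choose $I\subset\operatorname{supp}C\subset S$ with $(1-\delta)s\le|I|\le s$. By (W1) and (W3), the sum $\sum_{x\in C}d(y_i,x_i)$ is at least

- $2c-2$ for $i\in I\setminus K$;
- $2c-q$ for $i\in I\cap K$;
- $2$ for $i\in S\setminus I$.

Therefore

$$\sum_{x\in C}t_x\ge(2c-4)(1-\delta)+2|S|/s-(q-2)\min\{\kappa,1\}.$$

Combining this with (7), we obtain

$$\sum_{x\in L}(2-t_x)\le2+(q-2)\min\{\kappa,1\}+4\delta T.\tag{8}$$

Finally, distinct points of $P$ are at distance at least $2(1-\delta)s$, by (5) and (W1). So at most one point has $t_x<1-\delta$, and it has $t_x\ge\kappa$. Hence $\sum_{x\in L}(1-t_x)_+\le(1-\kappa)_++\delta T$. Adding $q-2$ times this inequality to (8) gives the bound $q+(q+2)\delta T=q+\varepsilon$. ■

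The second bound says that a center can come close to a data point $a_e$ only by way of a point of $e$, with few exceptions. This is where the products in $\Phi$ are needed. Call an edge $e$ of the code *exceptional* for $y$ if

$$d(y,a_e)<(1-\varepsilon)s+\min\Bigl\{2s,\ \min_{x\in e}d(y,x)\Bigr\}.\tag{9}$$

**Proposition 5.** For each $y\in\Omega^{s\times J}$, at most $h^{90s/\varepsilon}$ edges are exceptional.

**Proof.** Again let $K=\{i:y_i\notin W\}$. For an edge $e$ given by $\ell$ and $g$, put $I_e=I_\ell$ and $E_e=\{i\notin I_e\cup K:(a_e)_i\ne y_i\}$. If $e$ is exceptional, then

$$|K\setminus I_e|+|I_e\setminus K|+2|E_e|\le d(y,a_e)<(3-\varepsilon)s.\tag{10}$$

We may therefore assume that $|K|\le4s$.

Start with $S_0=K$ and $L_0=\emptyset$, where $\dim\emptyset=-1$. At step $j$, if possible, choose an exceptional edge $e$ with $I_e\cup E_e\not\subset S_{j-1}$. Put $S_j=S_{j-1}\cup I_e\cup E_e$ and $L_j=L_{j-1}\cup e$. All points of $L_j$ agree with $y$ outside $S_j$. We claim that

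$$|S_j\setminus S_{j-1}|\le(1-\varepsilon/4)\,s\,(\dim L_j-\dim L_{j-1}).\tag{11}$$

Consider the affine functions of $\Phi(x)$ that vanish on $L_{j-1}$. The increase in dimension equals the dimension of the space of their restrictions to $e$. We view these restrictions as functions of $w\in g$. Call the positions of $S_j\setminus S_{j-1}$ *new*. For each new position $i$, we have $y_i\in W$, and $x_i-y_i$ vanishes on $L_{j-1}$.

*Case 1: some new position $i$ lies in $E_e$.* Let $i'$ be the position of $I_e$ in the same row. The functions $x_i-y_i$ and $(x_i-y_i)x_{i'}$ are affine in $\Phi(x)$ and vanish on $L_{j-1}$. On $e$ they equal $c$ and $cw$ for a constant $c\ne0$. So the dimension increases by 2. By (10), the number of new positions is at most $|I_e\setminus K|+|E_e|<(s+(3-\varepsilon)s)/2$. This proves (11).

*Case 2: all new positions lie in $I_e$, and $y$ takes two values $w_1\ne w_2$ on them.* The restrictions $w-w_1$ and $w-w_2$ are independent. The dimension increases by 2, and there are at most $s$ new positions.

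*Case 3: the new positions form a set $I'\subset I_e$ on which $y$ has a constant value $w_0$.* The dimension increases by at least 1. Suppose that $|I'|>(1-\varepsilon/4)s$. If $w_0\notin g$, then (W2) gives $d(y,a_e)\ge3|I'|>(3-\varepsilon)s$, contrary to (10). If $w_0\in g$, then the point $x=\ell(w_0)$ of $e$ satisfies

$$d(y,x)\le d(y,a_e)-|I'|+(s-|I'|)<d(y,a_e)-(1-\varepsilon)s,$$

contrary to (9). This completes the proof of (11).

As long as $qj\le T$, inequalities (5) and (11) give

$$(1-\delta)s\dim L_j\le|S_j|\le4s+(1-\varepsilon/4)\,s\,(\dim L_j+1).$$

Since $\delta\le\varepsilon/8$, it follows that $\dim L_j\le40/\varepsilon$ and $|S_j|\le45s/\varepsilon$. The dimension increases at every step, so the process stops before step $T/q=42/\varepsilon$.

When it stops, the points of every exceptional edge agree with $y$ outside $S_j$. There are at most $h^{45s/\varepsilon}$ such points, and two points determine an edge. ■

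## 5. The Reduction

### 5.1. An Algorithm for Constructing the Data Set

The constants are chosen in the following order. Take $\varepsilon$ small in terms of $q,\beta,\gamma$, and then $W,T,\delta$ as in Section 4. Take $J$ from Proposition 3 with $M=h^{400q/\varepsilon}$. Put $\zeta=\varepsilon/(2DJ)$, and take $\xi$ from Proposition 1.

**Algorithm 1.** Conversion of a unique game into a clustering problem.

1. Compute $B$ and $\sigma$ by Proposition 1. Put $s=s_0+\lceil\log_2(1/\min_b\sigma(b))\rceil$, where $s_0$ is a large constant. Put $N=h^{100s/\varepsilon}$.
2. Compute $P$, $\mathcal B$ and $\Delta\ge N^{4q}$ by Proposition 3.
3. Define a $q$-graph $\mu$ on $X=P\times B$ as follows. Independently choose a uniform block $\ell\in\mathcal B$, an edge $\{w_1,\dots,w_q\}$ from $\omega$, and a tuple $(b_1,\dots,b_q)$ from Proposition 1. The resulting edge is $\{(\ell(w_i),b_i):i\in[q]\}$.
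4. Sample $R\subset X$ as in Section 3.1, with $\theta=|\mathcal B|/(2\Delta N)$. Delete all pairs that share their first component with another pair of $R$. Call the remaining set $F$, and identify it with its projection to $P$.
5. Keep each edge $e\subset F$ of $\mu$ independently with probability $\theta N\nu(e)$. Let $\mathcal E$ be the set of kept edges.
6. Output $A=\{a_e:e\in\mathcal E\}$, $k=\lceil(p+\varepsilon)|F|\rceil$ and $s$.

The algorithm runs in polynomial time, because $s$ is logarithmic in the size of the game. Below, $o(1)$ refers to $s\to\infty$ and is made small by the choice of $s_0$.

**Proposition 6.** With probability $1-o(1)$, we have $|F|=(1+o(1))\theta$ and $m=|\mathcal E|=(1+o(1))\theta N$, and the following hold.

(a) If the game has value at least $1-\xi$, then some set of at most $k$ points of $F$ meets all but $(\zeta+o(1))m$ edges of $\mathcal E$.

(b) If the game has value at most $\xi$, then every set of $a|F|$ points of $F$ contains at least $(a^q-2\varepsilon-o(1))m$ edges of $\mathcal E$.

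**Proof.** The marginal of $\mu$ has the form $\pi(x,b)=\pi_P(x)\sigma(b)$, where

$$\frac{\Delta_0\min\pi_W}{|\mathcal B|}\le\pi_P(x)\le\frac{2\Delta}{|\mathcal B|}.$$

Since $\sigma(b)\ge2^{-s}$, for large $s$ we have $N^{-4}\le\theta\pi(x,b)\le\theta\pi_P(x)\le1/N$. This gives (S1).

The edges coming from one block have total $\nu$-weight at most $N^{4q}/|\mathcal B|\le1/(\theta N)$. Two blocks share at most one point, so grouping by blocks gives (S2). The same bound shows that the probabilities in Step 5 are at most 1. Also $|P|\ge\Delta_0$, so $|\mathcal B|\ge\Delta_0^2/h$ and $\theta\ge\Delta h^{-2s-1}/(8N)\ge N$. Thus Proposition 2 applies.

The expected number of pairs deleted in Step 4 is at most $\theta/N$. By Proposition 2(a), with probability $1-o(1)$ their deletion destroys weight $o(1)$. There are $2^{O(\theta)}$ subsets $Y\subset F$, while the expected number of kept edges is $(1+o(1))\theta N$. By the Chernoff bound and a union bound, every $Y\subset F$ contains $(\nu_R[1_Y]+o(1))\theta N$ edges of $\mathcal E$. Distinct edges have distinct data points. This proves the statements about sizes.

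Part (a) follows from Proposition 1(a) and Proposition 2(b), applied to $Y=P\times(B\setminus B_0)$.

For (b), take $\varphi:X\to[0,1]$ and put $\varphi_u(x)=\mathbb E[\varphi(x,b_1)\mid u]$. Apply Proposition 1(b) for each block and each edge of $W$, then the density of $W$, and then Jensen's inequality:

$$\mu[\varphi]\ge\mathbb E_{\ell,u}\,\omega[\varphi_u\circ\ell]-\varepsilon\ge\mathbb E_{\ell,u}\,\pi_W(\varphi_u\circ\ell)^q-2\varepsilon\ge\pi(\varphi)^q-2\varepsilon.$$

So $\mu$ is $2\varepsilon$-dense, and Proposition 2(c) gives (b). ■

### 5.2. Proof of Theorem 1

Assume the conclusions of Propositions 3 and 6. The points of $A$ are binary and distinct. Since $m\ge2^s$, we have $n=QDJs=O(\log m)$.

(a) Place centers at the points given by Proposition 6(a). The data point of an edge containing a center costs at most $s$. Any other data point costs at most $2DJs$. By the choice of $\zeta$, we get $f_k^*\le(1+\varepsilon+o(1))s$.

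(b) Consider an optimal solution with $l=\lfloor\beta k\rfloor$ centers $y^1,\dots,y^l$. We may replace each center by the coordinatewise median of its cluster that has a 1 exactly where more than half of the cluster has a 1. Each data point has at most one 1 among the $Q$ coordinates of any letter, so the same is true of this median. Hence we may assume that all centers lie in $\Omega^{s\times J}$.

For $x\in F$, let $t(x)=\min_jd(y^j,x)/s$ if this number is at most $2-\varepsilon$, and let $t(x)=2$ otherwise. By Proposition 5, only $lh^{90s/\varepsilon}=o(m)$ edges are exceptional for some center. Every other edge satisfies

$$\min_jd(y^j,a_e)/s\ge1-2\varepsilon+\min_{x\in e}t(x).$$

Let $v(r)$ be the fraction of points of $F$ with $t(x)\le r$, and put $v_1=\int_0^1v(r)\,dr$ and $v_2=\int_1^2v(r)\,dr$. Apply Proposition 6(b) to the sets $\{x:t(x)>r\}$, integrate over $r$, and use Jensen's inequality on each unit interval:

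$$\begin{aligned}\frac{f_l^*}{s}&\ge1+\int_0^2(1-v(r))^q\,dr-6\varepsilon-o(1)\\&\ge1+(1-v_1)^q+(1-v_2)^q-6\varepsilon-o(1).\end{aligned}\tag{12}$$

The mean of $\psi(t(x))$ over $F$ equals $(q-1)v_1+v_2$. Since $\psi(2)=0$, charging each point to a nearest center and applying Proposition 4 gives

$$(q-1)v_1+v_2\le\frac{(q+\varepsilon)\,l}{|F|}\le\frac{q\beta}{q-1}+O(\varepsilon)+o(1).$$

The constant in $O(\varepsilon)$ depends only on $q$ and $\beta$. By Hölder's inequality,

$$\begin{aligned}q\Bigl(1-\frac\beta{q-1}\Bigr)-O(\varepsilon)-o(1)&\le(q-1)(1-v_1)+(1-v_2)\\&\le\bigl(1+(q-1)^{q/(q-1)}\bigr)^{(q-1)/q}\bigl((1-v_1)^q+(1-v_2)^q\bigr)^{1/q}.\end{aligned}$$

Together with (1) and (12), this gives $f_l^*/s\ge\alpha_q(\beta)-O(\varepsilon)-o(1)$. Taking $\varepsilon$ small and then $s_0$ large completes the proof. ■

## 6. Numerical Values of the Bound

Table 1 lists some values of (1). The bound exceeds $1+1/e$ already at $q=5$.

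**Table 1.** Values of $\alpha_q(1)$, rounded down.

| $q$ | 3 | 4 | 5 | 8 | 11 | 20 |
|---|---|---|---|---|---|---|
| $\alpha_q(1)$ | 1.230 | 1.334 | 1.377 | 1.413 | 1.416 | 1.409 |

**Corollary 2.** Assume the Unique Games Conjecture (see [15] for its proof) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider the MSAC problem with $k$ part of the input, even on binary data in dimension $O(\log m)$.

(a) No randomized polynomial time algorithm finds, on every instance and with probability at least $2/3$, $k$ centers of cost at most $1.416\,f_k^*$.

(b) For every $\beta\ge1$ there is $c_\beta>1+e^{-\beta}$ such that no such algorithm finds $\lfloor\beta k\rfloor$ centers of cost at most $c_\beta f_k^*$.

**Proof.** An algorithm with a factor below $\alpha_q(\beta)$ would distinguish the two cases of Theorem 1 for small $\gamma$. Since $10^{1.1}<12.59$,

$$\alpha_{11}(1)>1+9.9\,(9.9/13.59)^{10}>1.4166.$$

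This proves (a). For fixed $\beta$ and $q\to\infty$, expanding (1) gives

$$\log(\alpha_q(\beta)-1)=-\beta+\frac{\log q}{q}+O(1/q).$$

The right side exceeds $-\beta$ for large $q$, which proves (b). ■

## 7. Conclusion

Under the assumptions of Corollary 2, no polynomial time method for clustering with the $L_1$-norm can guarantee a relative error of at most 41.6%. This applies to every polynomial time version of an incremental, smoothing or DC method. In particular, $1+1/e$ is not the approximation threshold of the problem.

The result concerns the worst case. The number of clusters grows with the input and the constants in the reduction are very large, so it does not conflict with the good practical results reported in [4]. The reduction is randomized, and we prove no matching upper bound. The exact threshold remains open, as does the question of whether the same code gives a factor above $1+1/e$ for the minimum sum-of-squares problem.
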